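# HARP: Minimax Accuracy Projection for Multi-Turn RLVR, with Pass@K as the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with verifiable rewards (RLVR) trains on cached reference rollouts. Its natural target is the accuracy projection, the reference policy conditioned on success. On single-turn tasks with pass rate $p$, a log of $n$ rollouts and a class of $2^d$ policies give an accuracy gap of order $d/(pn)$. We determine what happens when the model also calls stochastic tools. Even if the pass rate remains at least $p$ after every tool response, the offline minimax gap is $\Theta((d/n)^p)$. We obtain the rate, up to universal constants, for every bound on the number of tool calls. When data can be collected in $K$ rounds, the optimal exponent is exactly $1-(1-p)^K$, the pass@$K$ of a policy with pass rate $p$. No training objective or exploration strategy improves this exponent. HARP (Handover At Ratio Peaks) attains it using only supervised fine-tuning on successful episodes, with no value function, concentrability assumption, or dependence on the horizon. Consequently, the worst-case cost of 99% accuracy is exponential in $1/p$ offline and polynomial with $\lceil 1/p\rceil$ rounds. This number of rounds is necessary up to a logarithmic factor.

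## 1 Introduction

RLVR improves a language model using automatic checks of its final answers. Online methods regenerate rollouts as the policy changes (Shao et al., 2024). Offline methods generate them once from a reference policy and then optimize on the stored data (Shu et al., 2026; Anonymous, 2026). The saving is especially attractive for agents, whose rollouts require tool execution. A basic question is how much accuracy this saving costs, and how often the data must be regenerated to recover it.

APEX (Anonymous, 2026) gives offline RLVR a precise target, the reference policy conditioned on correctness. For a single response, the density ratio of this target is at most the inverse pass rate, and APEX states an accuracy bound that decays inversely with the number of rollouts. It also reports that offline training outperforms online GRPO on a multi-turn search task, which its analysis does not cover. These results suggest that a reasonable pass rate may be all that offline training needs. General offline guarantees do not decide this, because they assume a bound on distribution shift (Russo, 2026; Hao et al., 2026; Liu, 2026). Appx. A discusses related work.

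Stochastic tools change the answer. A successful logged episode reflects both good actions and favorable tool responses. The trained policy can reproduce the actions, but it receives typical responses. It therefore visits difficult continuations that are rare in the log. We show that the pass rate controls this shift only through a power-law tail, and we find the exact power (Sec. 2).

HARP reaches these continuations by running the current policy for part of an episode and letting the reference finish it. Control passes when the policy-to-reference likelihood ratio first reaches a random level. The reference's actions are kept if the episode succeeds. Measuring progress by this ratio removes the horizon from the guarantee (Sec. 3).

This analysis gives three contributions. ***First***, we determine the offline minimax accuracy gap for every number of tool calls. It moves from $d/(pn)$ to $(d/n)^p$ as that number grows, and rejection-sampling SFT attains it. ***Second***, we prove that the optimal exponent with $K$ rounds is $1-(1-p)^K$. The upper bound holds in arbitrary history-dependent environments and assumes only that the policy class contains the projection. ***Third***, we derive an exponential separation between offline and online RLVR and determine, up to a logarithm, how many rounds remove it (Secs. 4 and 5).

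## 2 From Single-Turn to Multi-Turn Accuracy Projection

### 2.1 Episodes and the Projection

An episode starts with a random prompt $h_0$. At history $h_t$, the policy chooses an action $a_t$, which may be a long block of tokens. The environment returns an observation $o_{t+1}$, giving $h_{t+1}=(h_t,a_t,o_{t+1})$. The terminal observation contains the verifier label $r\in\{-1,+1\}$.

All sets are countable. The environment is unknown and may depend on the whole history. It has at most $T$ *tool calls* if every episode has at most $T+1$ actions. We assume that $T$ is finite, and $T=0$ is the single-turn case.

Write $P_\pi$ for the episode law under $\pi$. The reference pass rates are
$$V(h)=P_{\rm ref}(r=1\mid h),\qquad Q(h,a)=P_{\rm ref}(r=1\mid h,a).$$
Conditioning each reference action on eventual success defines the accuracy projection
$$\pi^\star(a\mid h)=\pi_{\rm ref}(a\mid h)\,\frac{Q(h,a)}{V(h)},\tag{1}$$
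with $\pi^\star=\pi_{\rm ref}$ where $V(h)=0$.

For one turn and a deterministic verifier, this is the target of APEX. In general it is the success-conditioned policy studied by Russo (2026), which is the population target of rejection-sampling SFT. It can differ from the minimum-KL policy with unit accuracy, but the two coincide on all our lower-bound instances.

The learner knows $\pi_{\rm ref}$ and a class $\Pi$ of reference-supported policies. Throughout, we assume that
$$\pi^\star\in\Pi,\qquad |\Pi|\le 2^d,$$
for an integer $d\ge1$. We abbreviate $V_t=V(h_t)$, $Q_t=Q(h_t,a_t)$, and $P_\star=P_{\pi^\star}$. The prefix density ratios are
$$v^\pi_t=\prod_{s<t}\frac{\pi(a_s\mid h_s)}{\pi_{\rm ref}(a_s\mid h_s)},\qquad v^\star_t=v_t^{\pi^\star}.$$

### 2.2 Pass Rates and the Accuracy Gap

Fix a level $p\in(0,1)$. Let $\zeta$ be the first time at which the episode terminates or $V_t<p$. We measure recovery of the projection by the squared Hellinger distance between episodes stopped at $\zeta$:
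$$H_p^2(\pi)=\sum_h\Big(\sqrt{P_\pi(h_\zeta=h)}-\sqrt{P_\star(h_\zeta=h)}\Big)^2 .$$
The accuracy gap is $G(\pi)=P_\pi(r=-1)$. Let $G_p=P_\star(V_\zeta<p)$ be the probability that the projection itself fails or reaches a pass rate below $p$. Recovery controls accuracy as follows (proof in Appx. B.1).

**Proposition 2.1** (Recovery Controls Accuracy)**.** *Every policy satisfies $G(\pi)\le(\sqrt{G_p}+H_p(\pi))^2$.*

We call an environment *$p$-solvable* if $G_p=0$. This means that every prompt has pass rate at least $p$, and that any action which leaves success possible preserves this pass rate whatever the tool returns. The condition applies only at turn boundaries. For one turn and a deterministic verifier, it is just a lower bound on the prompt-level pass rate.

In a $p$-solvable environment, $\pi^\star$ has unit accuracy and $G(\pi)\le H_p^2(\pi)$. Our upper bounds on $H_p^2$ hold in all environments. Our lower bounds on $G$ hold already in $p$-solvable ones.

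### 2.3 Stochastic Tools Leave a Coverage Gap

Equation (1) compares deployment with the successful part of the log. For a reachable prefix with $V_t>0$,
$$\frac{P_\star(h_t)}{P_{\rm ref}(h_t,\ r=1)}=\frac{v^\star_t}{V_t}=\frac1{V_0}\prod_{s<t}\frac{Q_s}{V_{s+1}}.\tag{2}$$
With deterministic tools, $Q_s=V_{s+1}$ and the ratio is the inverse pass rate. With stochastic tools, every unfavorable response increases it, and its maximum can be exponential in $T$. The next lemma controls its tail (proof in Appx. B.1).

**Lemma 2.2** (Density-Ratio Growth)**.** *For $\xi\in[p,1)$, set*
$$\lambda=\frac{\xi}{1-\xi},\qquad \theta=\Big(\frac{\xi}{p}\Big)^{\lambda}\frac{1-\xi}{1-p}.$$
*Then $\theta\ge1$, and $\theta^{-t}(1-V_t)(v^\star_t)^\lambda$, stopped at $\zeta$, is a $P_\star$-supermartingale.*

At $\xi=p$ we have $\theta=1$. The mass beyond density ratio $C$, weighted by its remaining failure probability, is then at most $C^{-p/(1-p)}$ at every horizon. Learning up to ratio $C$ incurs error of order $Cd/(pn)$. Balancing the two terms gives the exponent $p$.

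## 3 HARP: Handover At Ratio Peaks

A reference continuation that succeeds supplies actions from $\pi^\star$, regardless of how its starting history was reached. The current policy can therefore choose starting histories without changing the target. A uniformly random handover turn would divide the data among $T$ positions. HARP divides them among logarithmically many density-ratio levels.

**Algorithm 1** HARP: Handover At Ratio Peaks

**Require:** Reference $\pi_{\rm ref}$, class $\Pi$, rounds $K$, episodes per round $m$.

Set $\hat\pi_0=\pi_{\rm ref}$. For $k=1,\dots,K$:

*Stage I: Rollout construction.* Put $J_k=\lfloor(k-1)\log_2m\rfloor$. Repeat independently $m$ times:

1. Draw $j$ uniformly from $\{0,\dots,J_k\}$ and start an episode.
2. Follow $\hat\pi_{k-1}$ until the first $t\ge0$ with $v_t^{\hat\pi_{k-1}}\ge2^j$. From that time on, follow $\pi_{\rm ref}$.
3. If the episode succeeds, retain the history-action pairs generated from the handover onward.

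*Stage II: Projection fitting.* Let $\hat\pi_k\in\Pi$ maximize $\sum\log\pi(a\mid h)$ over the pairs retained in this round.

**Return** $\hat\pi_K$.

For $K=1$, HARP is ordinary rejection-sampling SFT. It uses neither $p$ nor $T$, and it never resets the environment to an intermediate state.

## 4 Minimax Accuracy Gaps and Round Efficiency

An *offline learner* receives $n$ independent reference episodes with their labels. A *$K$-round learner* collects at most $n$ episodes in $K$ batches. Before each batch, it uses all earlier data to choose the batch size and an arbitrary policy for each episode. Either learner may use failed episodes and may output a policy outside $\Pi$.

Let $\mathcal R_T^{\rm off}$ be the offline minimax expected accuracy gap over $p$-solvable environments with at most $T$ tool calls, for the worst pair $(\pi_{\rm ref},\Pi)$. Define $\mathcal R_K$ in the same way for $K$-round learners, with no restriction on $T$.

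The offline cost of gap $\epsilon$ is described by
$$\Psi_T(\epsilon)=\frac1{p\epsilon}\left(\frac{1-(1-p)\epsilon^{1/T}}{p}\right)^{T},\qquad \Psi_0(\epsilon)=\frac1{p\epsilon}.\tag{3}$$
This function decreases continuously from $\infty$ to $1/p$ on $(0,1]$.

**Theorem 4.1** (Offline Minimax Gap at Every Horizon)**.** *Let $p\le1/2$, $T\ge0$, and $n\ge d/p$. Define $\epsilon_n$ by $\Psi_T(\epsilon_n)=n/d$. In every environment with at most $T$ tool calls, rejection-sampling SFT satisfies $\mathbb E H_p^2(\hat\pi_1)\le1700\,\epsilon_n$. Moreover,*
$$\frac{\epsilon_n}{16}\le\mathcal R_T^{\rm off}\le1700\,\epsilon_n,\qquad \sup_T\mathcal R_T^{\rm off}=\Theta\big((d/n)^p\big),\tag{4}$$
*with universal constants.*

The proof is in Appx. B.3 and B.4. For small $p$, the rate $e^{-p\ln(n/d)}$ is roughly the probability that $\ln(n/d)$ independent reference attempts all fail. In the worst case, multiplying the cache size by $e$ is thus worth about one additional attempt.

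Further rounds improve the exponent. Write
$$\gamma_K=1-(1-p)^K.$$

**Theorem 4.2** (HARP Recovery Bound)**.** *In every environment, and simultaneously for every $p\in(0,1)$, HARP satisfies*
$$\mathbb E H_p^2(\hat\pi_K)\le26\left(\frac{700\,d\,(1+K\log_2m)}{p^3m}\right)^{\gamma_K}.\tag{5}$$

The proof follows the mass of histories at which the current policy stops being reliable (Appx. B.3). The recursion for this mass must lose almost nothing, because a factor of two per round would accumulate to $e^{\Theta(1/p)}$. The weight $1-V_t$ in Lem. 2.2 prevents that loss.

By Prop. 2.1, the expected accuracy gap is at most $2G_p$ plus twice the bound in (5). HARP achieves the best of these bounds over $p$ without knowing the distribution of pass rates. Its exponent cannot be improved (proof in Appx. B.4).

**Theorem 4.3** (Lower Bound for All $K$-Round Learners)**.** *Let $p\le1/2$ and $\Gamma=(2\ln(2n)+5)^3/p$. If $\Gamma\le d\le n$, then for every $K\ge1$,*
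$$\mathcal R_K\ge\frac1{30}\left(\frac{d}{4\Gamma n}\right)^{\gamma_K}.\tag{6}$$
*The hard instances have $O(p^{-1}\log^2(2n))$ tool calls. The bound holds even if the learner is given a list of at most $2^d$ environments that contains the true one.*

**Corollary 4.4** (Round Efficiency)**.** *Let $p\le1/2$.*

1. *For fixed $p$, $K$, and $\delta>0$, and $\Gamma\le d\le n^{1-\delta}$, we have $\mathcal R_K=(d/n)^{\gamma_K+o(1)}$ as $n\to\infty$.*
2. *Guaranteeing expected gap at most $1/100$ at all horizons requires at least $d\,20^{1/p}/(4p)$ episodes offline. With $\lceil1/p\rceil$ rounds, $O(dp^{-5}\log(d/p))$ episodes suffice.*
3. *If $\Gamma\le d\le n$, any learner with this guarantee needs $K\ge1/[p\ln(4\Gamma n/d)]$ rounds.*
4. *With $K=\lceil p^{-1}\ln\ln n\rceil$ rounds, HARP has expected gap $\widetilde O(d/(p^5n))$ in $p$-solvable environments.*

## 5 Consequences for Logged Rollouts

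### 5.1 Deterministic and Stochastic Tools

Long episodes alone do not cause the slow rate (proof in Appx. B.3).

**Proposition 5.1** (Deterministic Tools)**.** *If each observation is a function of the preceding history and action, rejection-sampling SFT satisfies $\mathbb EH_p^2(\hat\pi_1)\le208\,d/(pn)$ for every $T$.*

This is the usual horizon-free imitation rate (Foster et al., 2024). A fixed retriever over a fixed corpus is a deterministic tool, so our lower bounds are consistent with the search results reported for APEX. They show that such results need not carry over to simulated users or unreliable services. The effect appears at short horizons. For $p=1/8$ and $\epsilon=0.1$, four tool calls give $\Psi_4/\Psi_0\approx273$.

### 5.2 Objectives and Data Collection

The lower bounds allow any use of incorrect episodes, including negative gradients, importance weights, and learned models. The matching upper bounds discard those episodes. Under realizability, a different offline objective can therefore improve the worst-case gap by at most a constant factor. A second round of data collection raises the exponent from $p$ to $2p-p^2$.

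## 6 Conclusion

With stochastic tools, the reference pass rate determines the exponent of the RLVR learning curve. The exponent is $p$ for a fixed cache and $1-(1-p)^K$ for $K$ rounds. Supervised fine-tuning with a randomized handover attains both.

These are worst-case guarantees for a realizable class and exact likelihood maximization, and we report no experiments. For $K\ge2$, the sample sizes in our upper and lower bounds differ by polynomial factors in $1/p$, $K$, and $\log n$. When success also depends on chance, HARP recovers the projection in the sense of (5), but the projection need not be the most accurate policy.

## A Related Work

**Success conditioning.** It is known that conditioning on outcomes also selects favorable transitions (Paster et al., 2022; Brandfonbrener et al., 2022). The closest result is Proposition 6.1 of Russo (2026), which bounds deployment error by the imitation loss and a worst-case occupancy ratio. That ratio is one for deterministic dynamics. With stochastic tools, the shift in (2) is not bounded by any function of $p$ alone. We replace the worst-case ratio by a sharp tail bound and prove matching lower bounds for all learners.

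**Offline RL and rollout refresh.** Sharp offline rates under coverage assumptions are available for regularized bandits and MDPs (Zhao et al., 2026; Hao et al., 2026; Liu, 2026). For tabular problems described by a concentrability coefficient, Xie et al. (2021) show that online fine-tuning cannot beat the better of offline learning and learning from scratch. Our separation arises when the reference is described by its pass rate. Shu et al. (2026) and Zhang & Zhang (2026) analyze refreshes that replace the reference and change the target. HARP keeps the target fixed.

**Techniques.** Rolling in with a learner and rolling out with another policy is a classical device (Kakade & Langford, 2002; Ross & Bagnell, 2014). Mixing stopped likelihood ratios to retain their running maximum is due to Dawid et al. (2011). Our likelihood argument builds on Zhang (2006) and Foster et al. (2024). Lem. 2.2 applies Burkholder's special-function method (Osękowski, 2012) and is related to reverse Hölder inequalities (Kazamaki, 1994). Exponents that converge geometrically in the number of batches also occur in bandits (Perchet et al., 2016).

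## B Proofs and Technical Details

Episodes have bounded length, so optional stopping applies throughout. The first time at which a condition holds is $\infty$ if it never holds. We write $\mathbb E_\star$ and $\mathbb E_{\rm ref}$ for expectations over one episode, and $\mathbb E$ for expectation over training data.

### B.1 Pass Rates Along the Projection

*Proof of Prop. 2.1.* A failed episode lies in $A=\{V_\zeta<p\}$. The triangle inequality in $\ell_2(A)$ gives $\sqrt{P_\pi(A)}\le\sqrt{P_\star(A)}+H_p(\pi)$. □

*Proof of Lem. 2.2.* The function $\phi(y)=y^\lambda(1-y)$ increases on $[0,\xi]$ and decreases on $[\xi,1]$. Thus $\theta=\phi(\xi)/\phi(p)\ge1$.

Put $f(y)=y\phi(y)$ and $\bar f(y)=y\phi(\max\{y,\xi\})$. Then $\bar f\ge f$. The function $\bar f$ is linear on $[0,\xi]$ and continuously differentiable at $\xi$, because $\phi'(\xi)=0$. For $y\ge\xi=\lambda/(1+\lambda)$,
$$f''(y)=(1+\lambda)y^{\lambda-1}\big(\lambda-(2+\lambda)y\big)\le0 .$$
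Hence $\bar f$ is concave.

Fix $t<\zeta$. The mean of $V_{t+1}$ given $(h_t,a_t)$ is $Q_t$, and the reference mean of $Q_t$ given $h_t$ is $V_t$. By (1) and Jensen's inequality,
$$\mathbb E_\star\Big[(1-V_{t+1})\Big(\frac{v^\star_{t+1}}{v^\star_t}\Big)^{\lambda}\,\Big|\,h_t\Big]=\frac{\mathbb E_{\rm ref}[f(Q_t)\mid h_t]}{V_t^{1+\lambda}}\le\frac{\phi(\max\{V_t,\xi\})}{V_t^{\lambda}}.$$
If $V_t\ge\xi$, the right side equals $1-V_t$. If $p\le V_t<\xi$, it equals $(1-V_t)\phi(\xi)/\phi(V_t)\le\theta(1-V_t)$. □

The next lemma converts mass weighted by $1-V_t$ into probability.

**Lemma B.1** (Stability Near Success)**.** *For a stopping time $\tau$, on $\{\tau<\zeta\}$,*
$$P_\star\big(\exists t\ge\tau:\ v^\star_t>4v^\star_\tau\ \text{ or }\ V_t<\tfrac12\ \big|\ h_\tau\big)\le10(1-V_\tau).$$

*Proof.* Condition on $h_\tau$. Once $V_t=0$, it remains zero. Otherwise,
$$\mathbb E_\star[V_{t+1}\mid h_t]=\mathbb E_{\rm ref}[Q_t^2\mid h_t]/V_t\ge V_t.$$
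Thus $1-V_t$ is a nonnegative $P_\star$-supermartingale. It exceeds $1/2$ with probability at most $2(1-V_\tau)$.

Let $w_t=v^\star_t/v^\star_\tau$, which is a $P_{\rm ref}$-martingale. Since $\mathbb E_{\rm ref}[Q_t^{3/2}\mid h_t]\ge V_t^{3/2}$, the process $V_t\sqrt{w_t}$ is a $P_{\rm ref}$-submartingale. Let $\nu\ge\tau$ be the first time at which $w_t>4$ or the episode ends. Then $\mathbb E_{\rm ref}\sqrt{w_\nu}\ge V_\tau$, so
$$P_\star(w_\nu>4)=\mathbb E_{\rm ref}[w_\nu\mathbf 1\{w_\nu>4\}]\le4\,\mathbb E_{\rm ref}(\sqrt{w_\nu}-1)^2\le8(1-V_\tau).$$
Adding the two bounds proves the claim. □

### B.2 One Round of HARP

Fix a round $k$ and condition on $\hat\pi_{k-1}$. Write $J=J_k$ and $\hat v_t=v_t^{\hat\pi_{k-1}}$. Let $s_j$ be the first time at which $\hat v_t\ge2^j$, and define
$$M_t=M_t^{(k)}=\min\Big\{m^{k-1},\ \max_{s\le t}\hat v_s\Big\}.$$
This process is nondecreasing, with $M_0=1$.

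For $\pi\in\Pi$, put
$$\Lambda_{s:t}=\prod_{s\le u<t}\frac{\pi(a_u\mid h_u)}{\pi^\star(a_u\mid h_u)},\qquad\Lambda_t=\Lambda_{0:t}.$$
These ratios are defined along $P_\star$-paths and along reference paths with $V_t>0$. Let $\sigma=\sigma(\pi)$ be the first time at which $\Lambda_t\notin[1/4,4]$.

Let $Z_\pi$ be the product of $\pi/\pi^\star$ over the pairs retained from one Stage I episode. An empty product equals one. Define $D(\pi)=1-\mathbb E\sqrt{Z_\pi}$.

**Lemma B.2** (Horizon-Free Transfer)**.** *We have $\mathbb ED(\hat\pi_k)\le2d/m$. Moreover, suppose that a stopping time $\tau$ satisfies $v^\star_t\le BM_tV_t$ for all $t<\tau\wedge\zeta$. Then every $\pi\in\Pi$ satisfies*
$$P_\star(\sigma\le\tau\wedge\zeta)\le32B(J+1)D(\pi),\tag{7}$$
$$H_p^2(\pi)\le104B(J+1)D(\pi)+\tfrac52P_\star(\tau<\zeta).\tag{8}$$

*Proof.* **Likelihood bound.** A likelihood maximizer satisfies $\prod_{i\le m}Z_{\pi,i}\ge1$, because $\pi^\star\in\Pi$. For fixed $\pi$, Markov's inequality applied to the square root bounds the probability of this event by $(1-D(\pi))^m$. Hence
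$$\Pr(D(\hat\pi_k)>y)\le\min\{1,2^de^{-my}\}.$$
Integration gives $\mathbb ED(\hat\pi_k)\le(1+d\ln2)/m\le2d/m$.

**Training error.** Define the local discrepancy
$$e_t=1-\sum_a\sqrt{\pi(a\mid h_t)\pi^\star(a\mid h_t)}\ge0.$$
Sums over $t$ below run over nonterminal times. For $t\ge s$, put $Y_{s:t}=V_t\sqrt{\Lambda_{s:t}}$, interpreted as zero when $V_t=0$. Since $\pi_{\rm ref}Q=V\pi^\star$,
$$\mathbb E_{\rm ref}[Y_{s:t+1}\mid h_t]=Y_{s:t}(1-e_t).$$
This process starts at $V_s$. It ends at $\sqrt{\Lambda_{s:\rm end}}$ on success and at zero on failure. Telescoping gives
$$\mathbb E_{\rm ref}\big[\mathbf 1\{r=1\}(1-\sqrt{\Lambda_{s:\rm end}})\mid h_s\big]=\sum_{t\ge s}\mathbb E_{\rm ref}[Y_{s:t}e_t\mid h_s].$$
The prefix at handover $s_j$ has density $\hat v_{s_j}$ relative to the reference. Averaging over $j$ therefore gives
$$(J+1)D(\pi)=\sum_{j=0}^J\sum_t\mathbb E_{\rm ref}\big[\mathbf 1\{s_j\le t\}\,\hat v_{s_j}Y_{s_j:t}\,e_t\big].\tag{9}$$

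**Deployment error.** Let $\rho=\tau\wedge\sigma\wedge\zeta$ and $\alpha=1-\mathbb E_\star\sqrt{\Lambda_\rho}$. We have $\mathbb E_\star[\sqrt{\Lambda_{t+1}}\mid h_t]=\sqrt{\Lambda_t}(1-e_t)$. Telescoping and changing measure gives
$$\alpha=\sum_t\mathbb E_{\rm ref}\big[\mathbf 1\{t<\rho\}\,v^\star_t\sqrt{\Lambda_t}\,e_t\big].\tag{10}$$

Consider a prefix with $t<\rho$, and take $j=\lfloor\log_2M_t\rfloor\le J$. Then $s_j\le t$ and $\hat v_{s_j}\ge M_t/2$. Also $\Lambda_{s_j}\le4$, because $s_j<\sigma$. Consequently,
$$v^\star_t\sqrt{\Lambda_t}\le BM_tV_t\cdot2\sqrt{\Lambda_{s_j:t}}\le4B\,\hat v_{s_j}Y_{s_j:t}.$$
All terms in (9) are nonnegative, so comparison with (10) yields
$$\alpha\le4B(J+1)D(\pi).\tag{11}$$

**Removing the stopping times.** Since $\mathbb E_\star\Lambda_\rho\le1$, we have $\mathbb E_\star(1-\sqrt{\Lambda_\rho})^2\le2\alpha$. The integrand is at least $1/4$ when $\sigma=\rho$. Thus $P_\star(\sigma=\rho)\le8\alpha$, which proves (7).

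Using $y\le\frac54+(1-y)^2$, we also obtain
$$\begin{aligned}\tfrac12H_p^2(\pi)=1-\mathbb E_\star\sqrt{\Lambda_\zeta}&\le\alpha+\mathbb E_\star\big[\sqrt{\Lambda_\rho}\,\mathbf 1\{\rho<\zeta\}\big]\\&\le3\alpha+\tfrac54\big(P_\star(\tau<\zeta)+8\alpha\big).\end{aligned}$$
Together with (11), this proves (8). □

For $C\ge1$, let $\tau_C$ be the first time at which $v^\star_t>CM_t$. Define
$$F_k(C)=\mathbb E_\star\big[(1-V_{\tau_C})\mathbf 1\{\tau_C<\zeta\}\big],\qquad\Delta_k(C)=\frac{64\,C(J_k+1)d}{pm}.$$

**Lemma B.3** (One-Round Bound)**.** *Conditionally on the earlier rounds,*
$$\mathbb E\,P_\star\big(\sigma(\hat\pi_k)\le\tau_C\wedge\zeta\big)\le\Delta_k(C),\qquad\mathbb EH_p^2(\hat\pi_k)\le25F_k(C)+26\Delta_k(C).$$

*Proof.* Before $\zeta$ we have $V_t\ge p$. The first claim is therefore (7) with $\tau=\tau_C$ and $B=C/p$.

For the second claim, let $\tau$ be the first time at which $v^\star_t>(8C/p)M_tV_t$. On $\{\tau<\zeta\}$ we have $1\le\tau_C\le\tau$. One action taken before $\zeta$ multiplies $v^\star$ by at most $1/p$, so $v^\star_{\tau_C}\le CM_{\tau_C}/p$. As $M$ is nondecreasing, either $v^\star_\tau>4v^\star_{\tau_C}$ or $V_\tau<1/2$. Lem. B.1 gives $P_\star(\tau<\zeta)\le10F_k(C)$. Now apply (8) with $B=8C/p$. □

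### B.3 Upper Bounds

*Proof of the upper bound in Thm. 4.1.* In the first round, $m=n$, $J=0$, and $M_t=1$. For $T\ge1$, take
$$\xi=1-(1-p)\epsilon_n^{1/T},\qquad C=(\xi/p)^T.$$
On $\{\tau_C<\zeta\}$ we have $\tau_C\le T$. Lem. 2.2 and optional stopping give
$$F_1(C)\le\theta^TC^{-\lambda}=\Big(\frac{1-\xi}{1-p}\Big)^T=\epsilon_n.$$
For $T=0$, take $C=1$, so that $F_1(C)=0$. In both cases $n/d=C/(p\epsilon_n)$, and hence $\Delta_1(C)=64\epsilon_n$. Lem. B.3 gives $\mathbb EH_p^2(\hat\pi_1)\le1689\,\epsilon_n$. Prop. 2.1 transfers this bound to the accuracy gap in $p$-solvable environments. □

*Proof of Thm. 4.2.* Let $\eta$ be the quantity in parentheses in (5). We may assume that $\eta\le1$, because $H_p^2\le2$. Set
$$\lambda=\frac p{1-p},\qquad R_k=e\,\eta^{\gamma_k-1},\qquad C_k=\frac{4R_k}p .$$
Then $R_k\ge1$ and $C_k\le4e/(p\eta)\le m$.

Let $\tau_k$ be the time $\tau_{C_k}$ of round $k$. Define $\rho_0=0$ and $\rho_k=\tau_k\wedge\sigma(\hat\pi_k)\wedge\zeta$. We prove by induction that
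$$b_k:=\mathbb E\,\mathbb E_\star\big[(1-V_{\rho_k})\mathbf 1\{\rho_k<\zeta\}\big]\le\eta^{\gamma_k}.\tag{12}$$
The case $k=0$ holds because $\gamma_0=0$.

We first show that the next round covers every history up to $\rho_k$:
$$v^\star_t\le\frac4pM_t^{(k+1)}\qquad\text{for all }t\le\rho_k.\tag{13}$$
This is immediate at $t=0$. For $k\ge1$ and $t<\rho_k$, the definition of $\tau_k$ gives $v^\star_t\le C_kM_t^{(k)}\le m^k$. The definition of $\sigma$ gives $v^\star_t\le4v_t^{\hat\pi_k}$. Thus $v^\star_t\le4M_t^{(k+1)}$. The last action multiplies $v^\star$ by at most $1/p$, which proves (13).

Now let $k\ge1$ and assume (12) for $k-1$. By (13), $\tau_k>\rho_{k-1}$. On $\{\tau_k<\zeta\}$, monotonicity of $M^{(k)}$ gives
$$v^\star_{\tau_k}>C_kM^{(k)}_{\rho_{k-1}}\ge R_kv^\star_{\rho_{k-1}}.$$
On the event $\{\rho_{k-1}<\zeta\}$, apply Lem. 2.2 with $\xi=p$ between the times $\rho_{k-1}$ and $\tau_k\wedge\zeta$. Dividing by $(v^\star_{\rho_{k-1}})^\lambda$ and averaging yields
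$$\mathbb EF_k(C_k)\le R_k^{-\lambda}b_{k-1}\le e^{-\lambda}\eta^{\gamma_{k-1}+\lambda(1-\gamma_k)}\le(1-p)\eta^{\gamma_k}.\tag{14}$$
The last step uses $\gamma_{k-1}+\lambda(1-\gamma_k)=\gamma_k$ and $e^{-\lambda}\le1/(1+\lambda)=1-p$.

Since $256e<700$, the definition of $\eta$ also gives
$$\Delta_k(C_k)=\frac{256R_k(J_k+1)d}{p^2m}\le p\,\eta^{\gamma_k}.\tag{15}$$
If $\rho_k<\zeta$, then $\rho_k$ equals $\tau_k$ or $\sigma(\hat\pi_k)$. The first part of Lem. B.3 therefore gives
$$b_k\le\mathbb EF_k(C_k)+\Delta_k(C_k)\le\eta^{\gamma_k}.$$
This completes the induction. The second part of Lem. B.3, with (14) and (15) at $k=K$, proves (5). □

*Proof of Prop. 5.1.* By (2), $v^\star_t\le V_t/p$ for $t<\zeta$. Apply (8) in the first round with $B=1/p$ and $\tau=\infty$. □

### B.4 Lower Bounds

Both lower bounds use a *trap chain* with $S$ equally likely prompts.

- At each of the first $T$ turns, one action is a trap and ends the episode in failure. Its reference probability is $1-q$.
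- After any other action at these turns, the tool flips an independent coin. With probability $\kappa$ the episode continues, and otherwise it ends in success.
- At turn $T+1$ there are two candidate answers, each with reference probability at least $p$. On prompt $i$, only candidate $\omega_i\in\{0,1\}$ is correct. Every other action fails.

We always choose the parameters so that
$$q\big(1-\kappa(1-p)\big)=p.\tag{16}$$
The pass rates satisfy $V_t=q(1-\kappa+\kappa V_{t+1})$ along the chain. Backward induction shows that they are at least $p$, so the chain is $p$-solvable. The projection avoids the traps, keeps the reference's relative probabilities on the other actions, and finishes with the correct candidate. We take $\Pi$ to consist of the projections of the environments in the family.

**Lemma B.4** (Unobserved Final Answer)**.** *Draw the bits $\omega_i$ uniformly and independently of each other and of the traps. Suppose that, for each $i$, training can be coupled with a modified run that does not use $\omega_i$. Suppose also that the runs agree on an event $A_i$ which is determined by the modified run and has probability at least $1/2$. Then the expected accuracy gap is at least $\kappa^T/4$.*

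*Proof.* Condition on the traps and the modified run, which leaves $\omega_i$ uniform. Evaluate the output of that run on prompt $i$, drawing the tool coins in advance. With probability $\kappa^T$, all coins say to continue. The policy then either selects a trap or reaches the final turn. In the latter case, it fails with probability at least $1/2$ on average over $\omega_i$. On $A_i$, this policy is also the true output. Multiply by $\Pr(A_i)$ and average over $i$. □

*Proof of the lower bound and the limit in Thm. 4.1.* Let $\epsilon\in(0,1]$ satisfy $n\le d\,\Psi_T(\epsilon)/4$. Take $S=d$, fix the traps, and give each final candidate reference probability exactly $p$. The remaining probability $1-2p$ goes to an action that always fails. Only the $d$ bits are unknown, so $|\Pi|=2^d$.

For $T\ge1$, set $\kappa=\epsilon^{1/T}$ and define $q$ by (16). A reference episode has prompt $i$ and selects a final candidate with probability
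$$\frac{2p(q\kappa)^T}d=\frac2{d\,\Psi_T(\epsilon)}\le\frac1{2n}.$$
The modified run assigns labels as if $\omega_i=0$, and $A_i$ is the event that no such episode occurs. A union bound and Lem. B.4 give
$$n\le d\,\Psi_T(\epsilon)/4\quad\Longrightarrow\quad\mathcal R_T^{\rm off}\ge\epsilon/4.\tag{17}$$

For $T=0$, give each of the $d$ prompts probability $\epsilon/d$. Put the remaining probability on a prompt where all responses are correct. A candidate on prompt $i$ is selected with probability $2p\epsilon/d\le1/(2n)$ per episode, and the same argument proves (17).

The function $\epsilon\Psi_T(\epsilon)$ is nonincreasing, so $\Psi_T(\epsilon_n/4)\ge4n/d$. Thus (17) gives $\mathcal R_T^{\rm off}\ge\epsilon_n/16$.

Finally, $1-\epsilon^{1/T}\le T^{-1}\ln(1/\epsilon)$ implies
$$\Psi_T(\epsilon)=\frac1{p\epsilon}\Big(1+\frac{1-p}p(1-\epsilon^{1/T})\Big)^T\le\frac{\epsilon^{-1/p}}p,\tag{18}$$
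and the left side converges to the right side as $T\to\infty$. The inequality also holds for $\Psi_0$. Hence $\sup_T\epsilon_n=(d/(pn))^p$. Since $1\le p^{-p}\le e^{1/e}$, this completes the proof of (4). □

*Proof of Thm. 4.3.* **Parameters.** Set
$$S=\lfloor d/\Gamma\rfloor,\qquad\ell=\ln(2n/S),\qquad b=\lceil2\ell\rceil+4,\qquad\lambda=\frac p{1-p}\le1.$$
At each of the first $T$ turns, the reference is uniform on $b$ actions. The trap is drawn uniformly and independently for every prompt and turn. At the final turn, the reference is uniform on the two candidates. The values
$$q=1-\frac1b,\qquad\kappa=1-\frac\lambda{b-1}$$
satisfy (16). Write $u=\ln(1/q)$ and $w=\ln(1/\kappa)$, so that
$$\frac1b\le u\le\frac1{b-1},\qquad\frac pb\le w\le\frac\lambda{b-2}.\tag{19}$$
Define depths by
$$t_0=0,\qquad t_k=\Big\lceil\frac{\ell+ut_{k-1}}{u+w}\Big\rceil,\qquad T=t_K.$$
The update is monotone and $t_1\ge1$, so these depths are nondecreasing. They satisfy
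$$\kappa^{t_k}q^{t_k-t_{k-1}}\le e^{-\ell}.\tag{20}$$

**Each round reveals a limited depth.** Fix a prompt $i$. In round $k$ of the modified run, an episode on prompt $i$ that would continue past turn $t_k$ is instead ended in success. Let $A_i$ be the event that this intervention never occurs. The modified run does not use $\omega_i$, and it agrees with the true run on $A_i$.

Before round $k$, the modified run has not used the traps of prompt $i$ beyond turn $t_{k-1}$. Conditionally on its earlier data, those traps are still independent and uniform. An episode's policy is fixed before the round begins, so it avoids each such trap with conditional probability $q$. By (20), each episode of round $k$ causes an intervention with conditional probability at most
$$S^{-1}\kappa^{t_k}q^{t_k-t_{k-1}}\le\frac1{2n}.$$
Each batch size is determined by earlier data, and the sizes sum to at most $n$. The expected number of interventions is therefore at most $1/2$. Lem. B.4 gives an expected gap of at least $e^{-wT}/4$.

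**The final depth.** Put $\tilde p=w/(u+w)$. The definition of $t_k$ implies
$$wt_k\le(1-\tilde p)\,wt_{k-1}+\tilde p\,(\ell+u+w),$$
and hence
$$wT\le(\ell+u+w)\big(1-(1-\tilde p)^K\big).$$
By (19), $u+w\le1$ and $w/u\le\lambda b/(b-2)$. The latter gives $\tilde p\le pb/(b-2)$. The function $y\mapsto1-(1-y)^K$ is increasing and concave on $[0,1]$ and vanishes at zero. Thus $1-(1-\tilde p)^K\le\gamma_Kb/(b-2)$. Since $2\ell\le b-2$, we obtain
$$wT\le\gamma_K\ell+2.$$
As $S\ge d/(2\Gamma)$, the expected gap is at least
$$\frac1{4e^2}\Big(\frac S{2n}\Big)^{\gamma_K}\ge\frac1{30}\Big(\frac d{4\Gamma n}\Big)^{\gamma_K}.$$

**Size of the family.** By (19), $T\le b(\ell+2)/p\le b^2/(2p)$. Also $b\le2\ln(2n)+5$. The family has $(2b^T)^S$ environments, and
$$S(1+T\log_2b)\le Sb^3/p\le S\Gamma\le d.$$
Thus $|\Pi|\le2^d$, and the horizon is as stated. □

*Proof of Cor. 4.4.* Part 1 follows from (5) with $m=\lfloor n/K\rfloor$, Prop. 2.1, and (6).

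For the offline claim in part 2, apply (17) with $\epsilon=1/20$ and let $T\to\infty$ in (18). For $K=\lceil1/p\rceil$, we have $\gamma_K\ge1-1/e$. It then suffices to make $\eta$ a small universal constant, which holds for some $m=O(dp^{-4}\log(d/p))$.

Part 3 follows from (6), because $\gamma_K\le Kp$ and $\ln(100/30)>1$.

In part 4, $1-\gamma_K\le1/\ln n$ and $\eta\ge1/n$. Hence $\eta^{\gamma_K}\le e\eta=\widetilde O(d/(p^5n))$. □
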